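\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts}

\newtheorem{theorem}{\indent {Theorem}}
\newtheorem{lemma}{\indent {Lemma}}
\newcommand{\qed}{\ \ {\bf q.e.d.}}

\def\0{{\bf 0}}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}

\begin{document}

\title{A short proof of the lower bound for distributed averaging algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Olshevsky and Tsitsiklis: on a line of $n$ agents, an averaging algorithm with scalar states and differentiable updates needs at least $(n^2/30)\log(1/\epsilon)$ rounds to reduce its error by a factor of $\epsilon$. The proof uses two nearly parallel staircase vectors, whose inner product does not change when the linearized update is applied to one of them. All the unknown weights drop out, and the Cauchy--Schwarz inequality gives the bound, with $n^2/30$ improved to $(n^2-4)/6$.
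\end{abstract}

\section{Introduction}

The purpose of this paper is to explain, as simply as possible, why distributed averaging with one number of memory per agent is slow. In this problem, each of $n$ agents holds a real number, and all of them wish to learn the mean by exchanging messages with their neighbors.

The standard linear methods \cite{OM04,XB04} need on the order of $n^2$ rounds when the agents are arranged in a line. Olshevsky and Tsitsiklis \cite{OT10} proved that no differentiable nonlinear rule does better. We recall their model, and then compare our proof of their theorem with the earlier arguments.

\subsection{Background and basic definitions.}

\noindent {\bf Local averaging algorithms:} In round $t=0,1,\ldots$, the agents communicate over an undirected graph $G(t)$ that they do not choose. Agent $i$ replaces its value $x_i(t)$ by a differentiable function of that value and the values of its neighbors. The function may depend on $i$ and on $G(t)$. All values must converge to the initial mean $\bar x$, provided that the edges which appear infinitely often form a connected graph.

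The lower bound concerns the case in which every $G(t)$ is the {\em line graph}, with edges $\{i,i+1\}$ for $1\le i<n$. The algorithm then iterates a single map: $x(t+1)=f(x(t))$.

\subsection{Examples.}

Let $N_i$ be the set of neighbors of $i$ on the line, and consider the linear rule
\[ x_i(t+1)=x_i(t)+w\sum_{j\in N_i}\big(x_j(t)-x_i(t)\big). \]
Its matrix is symmetric, with eigenvalues $1-2w+2w\cos(k\pi/n)$ for $k=0,\ldots,n-1$.

\begin{enumerate}
\item For $w=1/2$, the worst-case relative error after $t$ rounds is $\cos^t(\pi/n)$. This is the fastest symmetric Markov chain on the line \cite{BDSX06}.
\item For $n=3$ and $w=3/5$, the eigenvalues are $1$, $2/5$ and $-4/5$, so the rule converges to the mean. Yet the middle agent gives its own value the weight $-1/5$. A proof of the lower bound must therefore allow for negative weights.
\end{enumerate}

\subsection{Our contribution}

The proof in \cite{OT10} passes to the Jacobian $A=f'(\0)$. Six lemmas show, among other things, that $A$ is irreducible and has spectral radius $1$. Two theorems from \cite{OT09} then supply an eigenvalue close to $1$, and its eigenvector is fed back into the nonlinear system. Those two theorems rest on the Rayleigh quotient of a linear test vector (see also \cite[Sec.~6.3]{O10}). The quotient contains the unknown entries of $A$, which must be bounded in turn.

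Two other routes to the eigenvalue are available. A remark in \cite{OT10} proposes the theorem of Boyd, Diaconis, Sun and Xiao \cite{BDSX06}; that theorem is stated for nonnegative matrices, so it does not cover the second example above. Jafarizadeh \cite{J10} treats arbitrary real weights by solving the optimality conditions of a semidefinite program.

Our proof replaces the eigenvalue analysis by an identity. The staircases
\[ (1,1,2,2,3,3,\ldots) \quad\mbox{and}\quad (0,1,1,2,2,3,\ldots) \]
never step across the same edge. As a result, their centered versions satisfy $u^TAv=u^Tv$, whatever the weights are. The angle between $u$ and $v$ is of order $1/n$, so $A$ can shorten $v$ only by a fraction of order $1/n^2$. We need no irreducibility, no slow eigenvector, and no information about the sign or size of any entry of $A$. The passage from $f$ to $A$ also shrinks to one step, in which we differentiate the hypothesis itself.

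Several ingredients are not new. The idea of linearizing at the origin, and the observation that $A$ is symmetric, are from \cite{OT10}. Measuring speed by the norm of $A-\1\1^T/n$ is standard \cite{XB04}. The sum $u+v$ is the test vector of \cite{OT09}, and the pair $u+v$, $u-v$ is, after scaling, a feasible point of the dual program in \cite[Eq.~(3-11)]{J10}. A related principle, with indicator vectors in place of staircases, underlies Haemers's eigenvalue bound for vertex sets with no edge between them \cite{H97}. We are not aware of an earlier use of the two staircases. The proof of Theorem \ref{main} assumes no result from any of these papers.

\section{Formal statement and proof of main result}

We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces. The all-ones and all-zeros vectors are $\1$ and $\0$, and $J=\1\1^T/n$, so that $Jx(0)=\bar x\1$. To {\em center} a vector $x$ is to replace it by $x-Jx$; this never increases its norm. Logarithms are natural.

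\medskip

\begin{theorem}\label{main}
Let $n\ge3$, and let $f:\R^n\to\R^n$ be a differentiable map whose $i$th component depends only on the coordinates $x_j$ with $|i-j|\le1$. Let $x(t+1)=f(x(t))$. Assume that for each $\epsilon>0$ there is a number of rounds $\tau(n,\epsilon)\in\{0,1,2,\ldots\}$ such that
\begin{equation}\label{hyp}
\|x(t)-\bar x\1\|\le\epsilon\,\|x(0)-\bar x\1\|
\end{equation}
whenever $t\ge\tau(n,\epsilon)$ and $x(0)$ is not a multiple of $\1$. Then, for every $\epsilon>0$,
\begin{equation}\label{bound}
\tau(n,\epsilon)\ge\frac{n^2-4}{6}\,\log\frac1\epsilon .
\end{equation}
\end{theorem}

\medskip

\noindent {\bf Remark:} Theorem 1 of \cite{OT10} assumes Eq.~(\ref{hyp}) with strict inequality, and concludes that $\tau(n,\epsilon)\ge(n^2/30)\log(1/\epsilon)$. This is trivial for $\epsilon\ge1$. For $\epsilon<1$ it follows from Eq.~(\ref{bound}), because $(n^2-4)/6\ge n^2/30$ when $n\ge3$.

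\subsection{Proof of Theorem \ref{main}.}

Let $A=(a_{ij})$ be the Jacobian of $f$ at $\0$. It is tridiagonal: $a_{ij}=0$ for $|i-j|>1$. We show that $A$ averages at least as fast as $f$, that it is symmetric, and that one application of it achieves very little.

\medskip

\begin{lemma}\label{linear}
If $t\ge\tau(n,\epsilon)$, then $\|A^t-J\|\le\epsilon$.
\end{lemma}
\begin{proof}
By Eq.~(\ref{hyp}), the $t$th iterate of $f$ satisfies
\begin{equation}\label{iterate}
\|f^t(x)-Jx\|\le\epsilon\,\|x\|
\end{equation}
for all nonconstant $x$, and so for all $x$ by continuity. Taking $x=\0$ at times $t$ and $t+1$ gives $f(\0)=f(f^t(\0))=\0$. By the chain rule, $f^t$ therefore has derivative $A^t$ at $\0$. Replace $x$ by $hx$ in Eq.~(\ref{iterate}), divide by $h$, and let $h\downarrow0$. The result is $\|A^tx-Jx\|\le\epsilon\|x\|$.
\end{proof}

\medskip

\begin{lemma}\label{symmetric}
We have $AJ=JA=J$ and $A=A^T$.
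\end{lemma}
\begin{proof}
Lemma \ref{linear} gives $A^t\to J$, so $AJ=JA=\lim_t A^{t+1}=J$. In other words, each row and each column of $A$ sums to $1$. The first $i$ rows thus have the same total as the first $i$ columns. Since $A$ is tridiagonal, the difference of these totals is $a_{i,i+1}-a_{i+1,i}$.
\end{proof}

\medskip

\begin{lemma}\label{stairs}
The norm $\rho=\|A-J\|$ is at least $(n^2-4)/(n^2+2)$.
\end{lemma}
\begin{proof}
Let $u,v\in\R^n$ be the centered versions of $(1,1,2,2,\ldots)$ and $(0,1,1,2,\ldots)$, whose $i$th entries are $\lceil i/2\rceil$ and $\lfloor i/2\rfloor$. Across each edge of the line, one of the two is constant. Hence every term of the following sum is zero, and expanding it with Lemma \ref{symmetric} gives
\[ 0=\frac12\sum_{i,j}a_{ij}(u_i-u_j)(v_i-v_j)=u^Tv-u^TAv. \]
Since $Jv=\0$, the Cauchy--Schwarz inequality yields
\[ u^Tv=u^T(A-J)v\le\rho\,\|u\|\,\|v\|\le\rho\,\frac{\|u\|^2+\|v\|^2}{2}, \]
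that is,
\begin{equation}\label{ratio}
\rho\ge\frac{\|u+v\|^2-\|u-v\|^2}{\|u+v\|^2+\|u-v\|^2}.
\end{equation}
Now $u+v$ is the centered version of $(1,2,\ldots,n)$, so $\|u+v\|^2=n(n^2-1)/12$. Likewise, $u-v$ is the centered version of $(1,0,1,0,\ldots)$, so $\|u-v\|^2\le n/4$. Substituting these in Eq.~(\ref{ratio}) proves the lemma.
\end{proof}

\medskip

\noindent {\bf Proof of Theorem \ref{main}}: We may assume that $\epsilon<1$, so that $t=\tau(n,\epsilon)\ge1$. Lemma \ref{symmetric} and $J^2=J$ give $(A-J)^t=A^t-J$. Since $A-J$ is symmetric, the norm of its $t$th power is $\rho^t$. Thus $\rho^t\le\epsilon$ by Lemma \ref{linear}, and Lemma \ref{stairs} gives
\[ \log\frac1\epsilon\le t\log\frac1\rho\le t\left(\frac1\rho-1\right)\le\frac{6t}{n^2-4}. \]
\qed

\bigskip

The remarks below record some consequences; none of them is needed for the theorem.

\medskip

\noindent {\bf Remark:} The proof uses Eq.~(\ref{hyp}) only for $x(0)$ near $\0$. If an algorithm reached the exact mean from time $T$ onward, for all $x(0)$ in a ball around $\0$, then Eq.~(\ref{bound}) would hold with $\tau(n,\epsilon)=T$ for every $\epsilon$, which is absurd. This recovers the corollary in \cite{OT10} that averaging in finite time is impossible.

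\medskip

\noindent {\bf Remark:} The introduction of \cite{OT10} states the bound for changing graphs and for the {\em squared} error. Suppose that a local averaging algorithm reduces the squared error by a factor of $\epsilon$ from round $T(n,\epsilon)$ onward, whenever the union of any $B$ consecutive graphs is connected. Present the line graph in rounds $B-1,2B-1,\ldots$, and the empty graph otherwise. Starting from $a\1$, the state converges to $a\1$, so by continuity any update used infinitely often fixes $a\1$. As $a$ is arbitrary, no agent changes its value in the empty rounds. Hence $x(t)=f^{\lfloor t/B\rfloor}(x(0))$, and Theorem \ref{main} applies with $\tau(n,\epsilon)=\lfloor T(n,\epsilon^2)/B\rfloor$. For $n\ge3$ and $\epsilon<1$ we obtain
\[ T(n,\epsilon)\ge\frac{n^2-4}{12}\,B\log\frac1\epsilon\ge\frac{n^2}{30}\,B\log\frac1\epsilon . \]

\medskip

\noindent {\bf Remark:} Eq.~(\ref{ratio}) holds for staircases with any step heights, and a different choice gives the best possible constant. Let $u$ and $v$ be the centered versions of
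\[ p_i=\cos\frac{(2\lceil i/2\rceil-1)\pi}{n},\qquad q_i=\cos\frac{2\lfloor i/2\rfloor\pi}{n}. \]
These two numbers are $\cos((i-1)\pi/n)$ and $\cos(i\pi/n)$ in some order. With $\theta=\pi/(2n)$, it follows that
\begin{align*}
p_i+q_i&=2\cos\theta\,\cos((2i-1)\theta),\\
|p_i-q_i|&=2\sin\theta\,\sin((2i-1)\theta).
\end{align*}
The vector $p+q$ has mean zero, and $\cos^2((2i-1)\theta)$ and $\sin^2((2i-1)\theta)$ each sum to $n/2$ over $i$. So $\|u+v\|^2=2n\cos^2\theta$ and $\|u-v\|^2\le2n\sin^2\theta$. Eq.~(\ref{ratio}) now gives $\rho\ge\cos(\pi/n)$, the optimal linear rate found in \cite{BDSX06,J10}. Therefore
\[ \tau(n,\epsilon)\ge\frac{\log(1/\epsilon)}{-\log\cos(\pi/n)} . \]
For $\epsilon<1$, the rule with $w=1/2$ attains this bound to within one round.

\section{Conclusions}

The quadratic lower bound for differentiable averaging algorithms follows from the chain rule, the symmetry forced by the line, and one identity for a pair of staircases. The proof suggests two questions that it does not settle.

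\begin{enumerate}
\item We used only that $f$ is continuous, and differentiable at the origin. Does the staircase argument extend to piecewise smooth updates, a case raised in \cite{OT10}? One would need a substitute for the equality $\|(A-J)^t\|=\rho^t$, which turns one slow round into many.
\item On a graph with cycles, unit row and column sums no longer force symmetry. For which such graphs is a symmetric linear rule still optimal, up to a constant factor, among all differentiable rules?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{BDSX06} S. Boyd, P. Diaconis, J. Sun, L. Xiao, ``Fastest mixing Markov chain on a path,'' {\em The American Mathematical Monthly,} 113(1):70--74, 2006.

\bibitem{H97} W. H. Haemers, ``Disconnected vertex sets and equidistant code pairs,'' {\em The Electronic Journal of Combinatorics,} 4(1):R7, 1997.

\bibitem{J10} S. Jafarizadeh, ``Fastest distributed consensus on path network,'' arXiv:1002.0722, 2010.

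\bibitem{OM04} R. Olfati-Saber, R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' {\em IEEE Transactions on Automatic Control,} 49(9):1520--1533, 2004.

\bibitem{O10} A. Olshevsky, {\em Efficient Information Aggregation Strategies for Distributed Control and Signal Processing,} Ph.D. thesis, MIT, 2010; arXiv:1009.6036.

\bibitem{OT09} A. Olshevsky, J. N. Tsitsiklis, ``Convergence speed in distributed consensus and averaging,'' {\em SIAM Journal on Control and Optimization,} 48(1):33--55, 2009.

\bibitem{OT10} A. Olshevsky, J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010. Published as ``A lower bound for distributed averaging algorithms on the line graph,'' {\em Proceedings of the 49th IEEE Conference on Decision and Control,} 2010. Our references are to the arXiv version.

\bibitem{XB04} L. Xiao, S. Boyd, ``Fast linear iterations for distributed averaging,'' {\em Systems and Control Letters,} 53:65--78, 2004.

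\end{thebibliography}
\end{document}
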